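# CHERNOFF BOUNDS WITH OPTIMAL SLACK FOR MAXIMUM ENTROPY ROUNDING OF BIPARTITE MATCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fractional matching can be rounded by sampling from the maximum entropy distribution with the given edge marginals. Asadpour and Saberi showed that, on a forest, this rounding concentrates the number of saturated vertices in any subset of one side. We ask when it concentrates the number of chosen *edges* in an arbitrary set, and whether another rounding could do better.

Consider a fractional matching of a simple bipartite graph in which every edge has weight at most $\delta$ and every vertex has slack at least $\gamma>0$. We prove that every linear function of the edges satisfies the Chernoff–Bernstein bound of independent rounding, with the exponent divided by $O(1+\delta/\gamma)$. Up to an absolute constant, no rounding that preserves the marginals has a better worst-case factor. The best earlier factor that we know of is $O(1/\gamma)$. In particular, every simple $d$-regular bipartite graph has a random matching that contains each edge with probability $1/(d+1)$ and satisfies Chernoff bounds with absolute constants for all edge sets.

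## 1. Introduction.

Rounding a fractional matching while nearly preserving many linear functions is a basic task in approximation algorithms, going back at least to Arora, Frieze, and Kaplan [2]. One would like the chosen edges to behave as if they were independent, although no two of them may share a vertex.

In their algorithm for max-min fair allocation, Asadpour and Saberi [3] approached this task through entropy. They reduce a fractional matching between persons and goods to a forest, and sample from the maximum entropy distribution on the matchings of that forest. They then prove that the number of saturated vertices in any set of persons, or of goods, is concentrated. Maximum entropy is meant to avoid every dependence that the marginals do not force. We ask whether it achieves this for the edges. Cycle elimination changes the edge weights, so we sample in the original graph.

In our setting, $G=(A\cup B,E)$ is a simple bipartite graph and $w$ is a fractional matching of $G$. The *slack* of a vertex $v$ is $f_v=1-\sum_{e\ni v}w_e$. A *rounding* of $w$ is a random matching whose edge indicators $X_e$ satisfy $\mathbb E X_e=w_e$. Some slack is necessary for concentration. On a long even cycle with all weights $1/2$, one edge determines all the others. Anari, Charikar, and Ramakrishnan [1] point to such correlations as the obstacle to using maximum entropy for perfect matchings.

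Without slack, dependent rounding gives Chernoff bounds for the edges at a single vertex [10] and for the saturated vertices on one side [17]. For arbitrary edge sets, the best result that we know of is due to Chekuri, Vondrák, and Zenklusen [6]. If every vertex has slack at least $\gamma$, their rounding satisfies Chernoff bounds with the exponent divided by $O(1/\gamma)$. Their method also covers non-bipartite matchings and matroid intersection. The cycle shows that the factor $1/\gamma$ is needed when the weights are large.

The maximum entropy distribution is a monomer-dimer model. Kahn and Kayll [15] proved approximate independence properties for it at fixed slack. For a common activity $\lambda$ on all edges, Chen, Liu, and Vigoda [9] asked whether its covariance is bounded, relative to independent sampling, by a function of $\lambda$ alone. This was proved for large girth in [8], and recently for all simple graphs by Chen, Chen, and Zhang [7]; see also Miao and Yin [16]. With weights $\delta$ and slack $\gamma$, however, the activities can be of order $\delta/\gamma^2$. A bound in terms of the activity therefore gives a constant only when $\gamma=\Omega(\sqrt\delta)$.

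In this work we show that slack of order $\delta$ is enough, and we determine the loss below that point. Suppose that $w_e\le\delta$ for all edges and $f_v\ge\gamma>0$ for all vertices. Let $a\in[-1,1]^E$ be nonzero and put $V=\sum_e a_e^2w_e$. We prove that the maximum entropy rounding satisfies

$$\Pr\Big[\,\Big|\sum_e a_e(X_e-w_e)\Big|\ge t\Big]\le 2\exp\Big(-\frac{c}{1+\delta/\gamma}\,\min\Big\{\frac{t^2}{V},\,t\Big\}\Big) \tag{1}$$

for all $t>0$, where $c>0$ is an absolute constant (Theorem 9). There is no assumption on the size, degrees, girth, or expansion of $G$. In Appendix A we give instances on which every rounding loses a factor $\Omega(1+\delta/\gamma)$. In terms of $\delta$ and $\gamma$, maximum entropy is thus as good as any rounding can be, up to a constant.

The main part of the analysis is a variance bound. We use the Markov chain in which a person exchanges her good for a free one, and expand the square of its generator as in the Bochner method of Boudou, Caputo, Dai Pra, and Posta [4]. We then pass to variances by duality, as in the inequalities of Brascamp and Lieb [5] and Helffer and Sjöstrand [12]. The first-order terms of the expansion are useful when a person has many free goods next to her. For $\gamma\le\delta$ she may well have none. We use the second-order terms to pay for another person to release one.

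Turning variances into tails needs a further idea, because exponential tilting can destroy both the slack and the bound on the weights. We prove a variance bound that survives at every vertex whose edges retain enough of their weight. We then stop tilting at the remaining vertices, and show that there are few of them.

Section 2 describes the rounding, Section 3 develops the combinatorial tools, and Section 4 proves (1). In Section 5.1 we bound the variance of every Lipschitz function, with a bound that involves the slack on only one side of the graph.

## 2. Description of the Rounding.

We call the vertices of $A$ *persons* and denote them by $i,i'$. We call those of $B$ *goods* and denote them by $j,k,l$. The set of neighbors of $v$ is $\Gamma(v)$. Edges of weight zero are deleted. We say that $w$ is *$(\delta,\gamma)$-bounded* if $w_e\le\delta$ for all edges and $f_v\ge\gamma>0$ for all vertices.

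Positive *activities* $(\lambda_e)_{e\in E}$ define a distribution on the matchings of $G$ by

$$\mu(M)\propto\prod_{e\in M}\lambda_e. \tag{2}$$

If all slacks are positive, then $w$ lies in the interior of the matching polytope. By convex duality, the maximum entropy distribution with marginals $w$ then has the form (2); see [3, Section 5.2] and [18]. The *maximum entropy rounding* of $w$ is a sample from this distribution. When $G$ is a forest, it is the rounding of [3].

We will also need distributions of the form (2) whose marginals differ from $w$. For any such distribution, let $x_e=\mathbb E X_e$. A vertex is *free* if the matching does not cover it, and $I_v$ is the indicator that $v$ is free. For a vertex set $W$, let $p_W$ be the probability that all of $W$ is free. We write $p_{ik}$ for $p_{\{i,k\}}$, and so on.

Adding an edge $e$ to a matching multiplies its probability by $\lambda_e$. Hence $x_{il}=\lambda_{il}p_{il}$, and for $v\notin W$,

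$$p_W=p_{W\cup\{v\}}+\sum_{u\in\Gamma(v)\setminus W}\lambda_{uv}\,p_{W\cup\{u,v\}}. \tag{3}$$

For the maximum entropy rounding, $x_e=w_e$ and $p_v=f_v$.

Whenever an edge $il$ is under discussion, $\sum_{i'}$ runs over $i'\in\Gamma(l)\setminus\{i\}$. With this convention, define the random variable

$$\Lambda_{il}=1+\sum_{i'}\lambda_{i'l}I_{i'}.$$

## 3. Comparing Two Random Matchings.

This section uses the classical device of switching along an alternating path; see Heilmann and Lieb [11]. Jerrum, Sinclair, and Vigoda [14] use inequalities of the kind in Lemma 1(d) for near-perfect matchings. We include the proofs.

Let $M_1,M_2$ be independent samples from (2). If $v$ is free in at least one of them, let $P_v$ be the component of $M_1\triangle M_2$ containing $v$. It is a path starting at $v$, and it has no edges exactly when $v$ is free in both matchings. If it has edges, then each of its ends is free in exactly one matching. By parity, *ends on opposite sides are free in the same matching, and ends on the same side are free in different matchings.*

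To *switch* $P_v$ is to move each of its edges to the other matching. This operation is an involution and preserves $\mu(M_1)\mu(M_2)$. It interchanges $I_u(M_1)$ and $I_u(M_2)$ when $u$ is an end of $P_v$, and changes these indicators for no other vertex.

**LEMMA 1.** *For arbitrary positive activities, persons $i\ne i'$, and goods $k\ne l$:*

(a) $p_ip_l\le p_{il}$;

(b) $p_ip_{ikl}\le p_{ik}p_{il}$;

(c) $p_{il}p_k\le p_{ik}p_l+p_{ikl}$;

(d) $p_{il}p_{i'k}\le p_{ik}p_{i'l}+2p_{ii'kl}$.

*Proof.* For (a), let $i$ be free in $M_1$ and $l$ be free in $M_2$. The path $P_l$ cannot end at $i$. After it is switched, both vertices are free in $M_1$.

For (b), let $i,k,l$ be free in $M_1$ and $i$ be free in $M_2$. The path $P_l$ ends at neither $i$ nor $k$. After it is switched, $i,k$ are free in $M_1$ and $i,l$ are free in $M_2$.

For (d), let $i,l$ be free in $M_1$ and $i',k$ be free in $M_2$. By parity, $P_l$ cannot end at $i'$ and $P_k$ cannot end at $i$. There are three cases.

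- If $P_l$ ends at $i$, switching it makes all four vertices free in $M_2$. This case has probability at most $p_{ii'kl}$.
- If $P_k$ ends at $i'$, the same bound holds by symmetry.
- Otherwise switch $P_k$ and $P_l$, only once if they coincide. Then $i,k$ are free in $M_1$ and $i',l$ are free in $M_2$. This case has probability at most $p_{ik}p_{i'l}$.

The proof of (c) is the same, with $i'$ and the second case omitted. □

The next lemma will bound the cost of releasing a good.

**LEMMA 2.** *For arbitrary positive activities, an edge $il$, and a good $k\ne l$,*

$$\mathbb E[I_k\Lambda_{il}]\le\frac{3p_{ik}}{p_{il}}\qquad\text{and}\qquad \mathbb E[I_kI_l\Lambda_{il}^2]\le\frac{3p_{ik}}{p_{il}}+\sum_{i'}\lambda_{i'l}^2\,p_{i'kl}.$$

*Proof.* We have $\mathbb E[I_k\Lambda_{il}]=p_k+\sum_{i'}\lambda_{i'l}p_{i'k}$. By Lemma 1(c),(d) and then (3),

$$p_{il}\,\mathbb E[I_k\Lambda_{il}]\le p_{ik}\Big(p_l+\sum_{i'}\lambda_{i'l}p_{i'l}\Big)+2\Big(p_{ikl}+\sum_{i'}\lambda_{i'l}p_{ii'kl}\Big)\le 3p_{ik}.$$

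For the second inequality, write

$$\Lambda_{il}^2=\Lambda_{il}+\sum_{i'}\lambda_{i'l}I_{i'}(\Lambda_{il}-\lambda_{i'l}I_{i'})+\sum_{i'}\lambda_{i'l}^2I_{i'}.$$

Equation (3) with $v=l$ gives

$$\mathbb E[I_kI_l\Lambda_{il}]\le p_k,\qquad \mathbb E[I_kI_lI_{i'}(\Lambda_{il}-\lambda_{i'l}I_{i'})]\le p_{i'k}.$$

So the first two terms contribute at most $\mathbb E[I_k\Lambda_{il}]$ to $\mathbb E[I_kI_l\Lambda_{il}^2]$. The third contributes the stated sum. □

Finally, we compare the activities of a person with those of her competitors. Ratios of activities change little under tilting, so this comparison will remain available when the marginals have changed. For an edge $il$, let $\lambda^*_{il}$ be the maximum of $\lambda_{i'l}$ over $i'\in\Gamma(l)\setminus\{i\}$, or $0$ if that set is empty.

**LEMMA 3.** *Let $w$ be $(\delta,\gamma)$-bounded, and let $\lambda$ be the activities of its maximum entropy rounding. For every person $i$ there are numbers $u_l\in[0,w_{il}]$, $l\in\Gamma(i)$, such that*

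$$\sum_l (w_{il}-u_l)\le\frac16\qquad\text{and}\qquad\sum_l u_l^2\,\frac{\lambda^*_{il}}{\lambda_{il}}\le\frac{8\delta}{\gamma}f_i .$$

*Proof.* For each $l\in\Gamma(i)$ with $\lambda^*_{il}>0$, choose an edge $e_l=i_ll$ with $i_l\neq i$ and activity $\lambda^*_{il}$. Put $\alpha_l=w_{il}/\delta\le1$. For an edge set $M$, let

$$Y(M)=\sum_{l:\,e_l\in M}\alpha_l.$$

Then $\mathbb EY=\sum_l\alpha_lw_{e_l}\le1$. For all $l\in\Gamma(i)$, define $u_l=\Pr[il\in M,\ Y(M)\le6]$. The events $il\in M$ are disjoint, so $\sum_l(w_{il}-u_l)\le\Pr[Y>6]\le1/6$.

Fix $l$ with $\lambda^*_{il}>0$. Consider the event that $i,l$ are free in $M_1$, that $Y(M_1)\le6$, and that $i_l$ is free in $M_2$. Adding the edge $il$ does not change $Y$, so this event has probability $f_{i_l}u_l/\lambda_{il}$. By parity, $P_l$ does not end at $i_l$. Switch $P_l$.

If $P_l$ does not end at $i$, then afterwards $i$ is free in $M_1$ and $i_l,l$ are free in $M_2$. This case has probability at most $f_iw_{e_l}/\lambda^*_{il}$.

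If $P_l$ ends at $i$, then afterwards $i,l,i_l$ are free in $M_2$. Add $e_l$ to $M_2$. The resulting map on pairs is injective and multiplies probabilities by $\lambda^*_{il}$. The new $M_1$ does not contain $e_l$, since its edge at $l$ came from the old $M_2$, in which $i_l$ was free. Hence the new path $P_i$ follows the old path to $l$ and continues along $e_l$. Its $M_2$-edges before $e_l$ came from the old $M_1$. The new pair therefore lies in the following event $\mathcal E_l$:

> $i$ is free in $M_2$, the edge $e_l$ lies in $M_2\cap P_i$, and the edges of $M_2$ that precede $e_l$ on $P_i$ have $Y$-value at most $6$.

Adding the two cases gives

$$f_{i_l}u_l\,\frac{\lambda^*_{il}}{\lambda_{il}}\le f_iw_{e_l}+\Pr[\mathcal E_l]. \tag{4}$$

For any pair of matchings, look at the last edge $e_l$ on $P_i$ for which $\mathcal E_l$ holds, if there is one. The earlier such edges have total $Y$-value at most $6$. Thus $\sum_l\alpha_l\mathbf 1_{\mathcal E_l}\le7I_i(M_2)$.

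Multiply (4) by $\alpha_l$ and sum over $l$. The right side is at most $f_i+7f_i$. On the left, $\alpha_lf_{i_l}\ge\gamma u_l/\delta$. □

## 4. Analysis.

We prove (1) in three steps. In Section 4.1 we bound variances for arbitrary activities. In Section 4.2 we apply this bound to small tilts of the maximum entropy rounding. In Section 4.3 we bound the moment generating function by following a suitable path of tilts.

### 4.1. A Variance Bound for Arbitrary Activities.

Fix a distribution $\mu$ of the form (2). Give each person $i$ a private *dummy* good $0_i$, with $\lambda_{i0_i}=1$, which she holds exactly when she is free. Her set of *options* is $O_i=\Gamma(i)\cup\{0_i\}$.

A *move* at a matching $M$ is a pair $m=(i,k)$ such that $k\in O_i$ is held by nobody. The move replaces the option held by $i$ with $k$, and its rate is $\lambda_m=\lambda_{ik}$. Let $\nabla_mg(M)$ be the resulting change in a function $g$, and put

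$$\mathcal Lg(M)=\sum_m\lambda_m\nabla_mg(M).$$

For distinct $j,k\in O_i$, let $\Omega_{ijk}$ be the set of matchings in which $i$ and the real goods among $j,k$ are free. For $N\in\Omega_{ijk}$ we have $\mu(N+ij)=\lambda_{ij}\mu(N)$, where $N+i0_i$ means $N$. Define

$$g_{ijk}(N)=g(N+ij)-g(N+ik),\qquad \langle h\rangle_{ijk}=\sum_{N\in\Omega_{ijk}}\mu(N)h(N).$$

We drop the subscript of the brackets when it is clear.

The probability flow between $N+ij$ and $N+ik$ is $\lambda_{ij}\lambda_{ik}\mu(N)$ in both directions. So $\mathcal L$ generates a reversible chain, and for all functions $F$ and $g$,

$$-\mathbb E[F\,\mathcal Lg]=\sum_{i,\{j,k\}}\lambda_{ij}\lambda_{ik}\langle F_{ijk}\,g_{ijk}\rangle. \tag{5}$$

The sum is over persons and unordered pairs of their options. The chain is irreducible, since every matching communicates with the empty one.

For a function $h$ on $\Omega_{ijk}$, let $\partial_{i'l}h(N)=h(N+i'l)-h(N)$ when $i'$ and $l$ are free in $N$. Define

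$$Q_{ijk}(h)=\langle h^2\rangle+\sum_{l\in\Gamma(i)\setminus\{j,k\}}\Big(\lambda_{il}\langle I_lh^2\rangle+\sum_{i'}\lambda_{i'l}\big\langle I_lI_{i'}(\partial_{i'l}h)^2\big\rangle\Big).$$

**LEMMA 4.** *For every function $g$,*

$$\mathbb E(\mathcal Lg)^2\ge\sum_{i,\{j,k\}}\lambda_{ij}\lambda_{ik}\,Q_{ijk}(g_{ijk}).$$

*Proof.* The left side is the sum of $\mu(M)\lambda_m\lambda_{m'}\nabla_mg(M)\nabla_{m'}g(M)$ over all matchings $M$ and all ordered pairs of moves at $M$. We divide the pairs into three classes.

*Moves to the same good.* For fixed $M$ and a fixed good, these terms add up to $\mu(M)$ times a square. We discard them for real goods. The dummy good $0_i$ contributes $\sum_{j\in\Gamma(i)}\lambda_{ij}\langle g_{ij0_i}^2\rangle$. This is the first term of $Q$ for the pairs that contain a dummy.

*Moves of one person to different goods.* Fix $i$ and three distinct options $j,k,l\in O_i$. Fix a matching $N$ in which $i$ and the real goods among $j,k,l$ are free. Let $z_1,z_2,z_3$ be the values of $g$ at $N+ij$, $N+ik$, $N+il$. At each of these three matchings, the two ordered pairs of moves to the other two options have weight $\lambda_{ij}\lambda_{ik}\lambda_{il}\mu(N)$. The six products of differences add up to

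$$\begin{aligned}&2(z_2-z_1)(z_3-z_1)+2(z_1-z_2)(z_3-z_2)+2(z_1-z_3)(z_2-z_3)\\&\qquad=(z_1-z_2)^2+(z_1-z_3)^2+(z_2-z_3)^2 .\end{aligned}$$

Thus the pair $\{j,k\}$ receives $\lambda_{ij}\lambda_{ik}\lambda_{il}\langle I_lg_{ijk}^2\rangle$ from each real third option $l$. This is the second term of $Q$. If $j$ and $k$ are both real, the third option $0_i$ supplies the first term of $Q$.

*Moves of different persons to different goods.* Fix two persons $i,i'$ and disjoint pairs $\{j,k\}\subseteq O_i$ and $\{j',k'\}\subseteq O_{i'}$. Fix a matching $N$ in which $i,i'$ and the real goods among these four are free. The choices of the two persons give four matchings. Denote the values of $g$ at them by $z_{rs}$, $r,s\in\{0,1\}$. At each of the four matchings, two ordered pairs of moves occur, each with weight $\lambda_{ij}\lambda_{ik}\lambda_{i'j'}\lambda_{i'k'}\mu(N)$. The products of differences add up to

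$$2\sum_{r,s}(z_{1-r,s}-z_{rs})(z_{r,1-s}-z_{rs})=2(z_{00}-z_{01}-z_{10}+z_{11})^2 .$$

Assign one copy of the square to $(i,\{j,k\})$ and the other to $(i',\{j',k'\})$. Of the copies assigned to $(i,\{j,k\})$, keep those with $\{j',k'\}=\{l,0_{i'}\}$ and $l\in\Gamma(i)$. For these, the square is $(\partial_{i'l}g_{ijk}(N))^2$. They form the third term of $Q$. □

Now choose, for every person $i$, a probability distribution $\pi_i=(\pi_{il})_{l\in O_i}$. It specifies which option we try to make available to her. Write $\|\pi_i\|^2=\sum_{l\in O_i}\pi_{il}^2$.

**LEMMA 5.** *Every function $h$ on $\Omega_{ijk}$ satisfies $\langle|h|\rangle^2\le R_{ijk}\,Q_{ijk}(h)$, where*

$$R_{ijk}=3\|\pi_i\|^2\langle1\rangle+\sum_{l\in\Gamma(i)\setminus\{j,k\}}\frac{\pi_{il}^2}{\lambda_{il}}\langle I_l\Lambda_{il}^2\rangle .$$

*Proof.* Since $Q_{ijk}(|h|)\le Q_{ijk}(h)$, we may assume $h\ge0$. Let $l\in\Gamma(i)\setminus\{j,k\}$. Every matching in $\Omega_{ijk}$ that covers $l$ is uniquely of the form $N+i'l$, where $i'\ne i$ and $i',l$ are free in $N\in\Omega_{ijk}$. Hence $\sum_{i'}\lambda_{i'l}\langle I_lI_{i'}\rangle\le\langle1\rangle$, and

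$$\langle h\rangle=\langle I_l\Lambda_{il}h\rangle+\sum_{i'}\lambda_{i'l}\langle I_lI_{i'}\,\partial_{i'l}h\rangle .$$

Let $\pi_*$ be the mass that $\pi_i$ gives to the set $\{0_i,j,k\}$. Averaging over $l$, we get

$$\langle h\rangle=\pi_*\langle h\rangle+\sum_{l\in\Gamma(i)\setminus\{j,k\}}\pi_{il}\Big(\langle I_l\Lambda_{il}h\rangle+\sum_{i'}\lambda_{i'l}\langle I_lI_{i'}\,\partial_{i'l}h\rangle\Big).$$

Apply the Cauchy–Schwarz inequality, pairing the three kinds of terms with those of $Q_{ijk}$. This gives

$$\langle h\rangle^2\le Q_{ijk}(h)\Big[\pi_*^2\langle1\rangle+\sum_{l\in\Gamma(i)\setminus\{j,k\}}\pi_{il}^2\Big(\frac{\langle I_l\Lambda_{il}^2\rangle}{\lambda_{il}}+\langle1\rangle\Big)\Big].$$

As $\pi_*$ is a sum of at most three entries of $\pi_i$, the coefficient of $\langle1\rangle$ is at most $3\|\pi_i\|^2$. □

For $a\in\mathbb R_{\ge0}^E$, call a function $F$ on matchings *$a$-Lipschitz* if $|F(M)-F(M-e)|\le a_e$ whenever $e\in M$. The next lemma summarizes this section.

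**LEMMA 6.** *For arbitrary positive activities and any choice of the distributions $\pi_i$, every $a$-Lipschitz function satisfies $\mathrm{Var}\,F\le2\sum_{ik\in E}a_{ik}^2C_{ik}$, where*

$$C_{ik}=3\lambda_{ik}p_k\|\pi_i\|^2+3x_{ik}\sum_{l\in\Gamma(i)}\frac{\pi_{il}^2}{x_{il}}+\lambda_{ik}\sum_{l\in\Gamma(i)\setminus\{k\}}\frac{\pi_{il}^2}{\lambda_{il}}\sum_{i'}\lambda_{i'l}^2\,p_{i'kl}. \tag{6}$$

*Proof.* By irreducibility there is a function $g$ with $-\mathcal Lg=F-\mathbb EF$. Put $a_{i0_i}=0$, so that $|F_{ijk}|\le a_{ij}+a_{ik}$. By (5), Lemma 5, and the Cauchy–Schwarz inequality,

$$(\mathrm{Var}\,F)^2\le\Big(\sum_{i,\{j,k\}}\lambda_{ij}\lambda_{ik}(a_{ij}+a_{ik})^2R_{ijk}\Big)\Big(\sum_{i,\{j,k\}}\lambda_{ij}\lambda_{ik}Q_{ijk}(g_{ijk})\Big).$$

By Lemma 4, the last factor is at most $\mathbb E(\mathcal Lg)^2=\mathrm{Var}\,F$. Using $(a_{ij}+a_{ik})^2\le2a_{ij}^2+2a_{ik}^2$, we obtain

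$$\mathrm{Var}\,F\le2\sum_{ik\in E}a_{ik}^2\,\lambda_{ik}\sum_{j\in O_i\setminus\{k\}}\lambda_{ij}R_{ijk}.$$

Fix an edge $ik$. The map $(j,N)\mapsto N+ij$, for $j\in O_i\setminus\{k\}$ and $N\in\Omega_{ijk}$, is a bijection onto the matchings in which $k$ is free. If $j\ne l$, it changes neither $I_l$ nor $\Lambda_{il}$. If $j=l$, its image has $I_l=0$. Therefore

$$\sum_{j\in O_i\setminus\{k\}}\lambda_{ij}R_{ijk}=3\|\pi_i\|^2p_k+\sum_{l\in\Gamma(i)\setminus\{k\}}\frac{\pi_{il}^2}{\lambda_{il}}\,\mathbb E[I_kI_l\Lambda_{il}^2].$$

Now apply Lemma 2, and note that $\lambda_{ik}p_{ik}/(\lambda_{il}p_{il})=x_{ik}/x_{il}$. □

### 4.2. Tilted Distributions.

For the rest of Section 4, $w$ is $(\delta,\gamma)$-bounded and $\mu$ is the distribution of its maximum entropy rounding, with activities $\lambda$. Put

$$\rho=\delta/\gamma,\qquad K=3000(1+\rho).$$

For $\theta\in[-\frac13,\frac13]^E$, let $\mu_\theta$ be the distribution with activities $\hat\lambda_e=\lambda_e\exp(\theta_e)$. The symbols $x_e$ and $p_W$ now refer to $\mu_\theta$, while $w_e$ and $f_v$ keep their original values. Let $y_e=\max\{x_e,w_e\}$.

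Call a vertex $v$ *sound* if the edges $e\ni v$ with $x_e<w_e/2$ have total $w$-weight at most $2/3$. Soundness places no restriction on the slack of $v$ under $\mu_\theta$.

**LEMMA 7.** *If $b\in\mathbb R^E$ is supported on edges whose ends are both sound, then*

$$\mathrm{Var}_{\mu_\theta}\Big(\sum_eb_eX_e\Big)\le K\sum_eb_e^2y_e .$$

*Proof.* Let $i$ be a sound person. Take the numbers $u_l$ from Lemma 3, and put

$$T=\{l\in\Gamma(i):x_{il}\ge w_{il}/2\},\qquad z=f_i+\sum_{l\in T}u_l\ \ge\ 1-\frac23-\frac16=\frac16 .$$

Let $\pi_i$ give mass $f_i/z$ to $0_i$ and mass $u_l/z$ to each $l\in T$. For persons who are not sound, choose $\pi_i$ arbitrarily.

For sound $i$ we have three estimates:

$$\|\pi_i\|^2\le6(1+\rho)f_i,\qquad \sum_{l\in\Gamma(i)}\frac{\pi_{il}^2}{x_{il}}\le12,\qquad \sum_{l\in\Gamma(i)}\pi_{il}^2\frac{\hat\lambda^*_{il}}{\hat\lambda_{il}}\le 2\cdot36\cdot8\rho f_i .$$

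The first holds because every entry of $\pi_i$ is at most $6\max\{f_i,\delta\}$ and $\delta\le\rho f_i$. The second holds because $\pi_{il}\le6w_{il}\le12x_{il}$ on $T$. The third follows from Lemma 3, since $\pi_{il}\le6u_l$ and tilting changes a ratio of activities by a factor of at most $\exp(2/3)<2$.

By (3), $\sum_{i'}\hat\lambda_{i'l}^2p_{i'kl}\le\hat\lambda^*_{il}p_k$. So for sound $i$, the coefficient (6) of $\mu_\theta$ satisfies

$$C_{ik}\le36x_{ik}+594(1+\rho)\,\hat\lambda_{ik}p_kf_i .$$

The hypotheses are symmetric in persons and goods. Exchanging the two sides in Lemmas 3 and 6 gives a second variance bound. For sound $k$, its coefficients satisfy

$$C'_{ik}\le36x_{ik}+594(1+\rho)\,\hat\lambda_{ik}p_if_k .$$

Either of these estimates may be poor, but they cannot both be. Lemma 1(a), applied to $\mu_\theta$ and to $\mu$, gives

$$(\hat\lambda_{ik}p_kf_i)(\hat\lambda_{ik}p_if_k)=(\hat\lambda_{ik}p_ip_k)(\hat\lambda_{ik}f_if_k)\le \exp(1/3)\,x_{ik}w_{ik}.$$

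Hence $\min\{C_e,C'_e\}\le750(1+\rho)y_e$ whenever both ends of $e$ are sound.

Write $b=b'+b''$, where $b'$ is the restriction of $b$ to the edges with $C_e\le C'_e$. Use the first variance bound for $b'$ and the second for $b''$. Then

$$\mathrm{Var}(b\cdot X)\le2\,\mathrm{Var}(b'\cdot X)+2\,\mathrm{Var}(b''\cdot X)\le4\sum_eb_e^2\min\{C_e,C_e'\}\le K\sum_eb_e^2y_e .$$

□

### 4.3. Freezing Vertices.

It remains to deal with vertices that cease to be sound as the tilt grows. We freeze them before this happens. A matching has at most one edge at each frozen vertex, so their effect can be bounded deterministically.

**LEMMA 8.** *Let $a\in[-1,1]^E$ and $V=\sum_ea_e^2w_e$. For $0<\tau\le1/K$,*

$$\log\mathbb E_\mu\exp\big(\tau\,a\cdot(X-w)\big)\le150K\tau^2V .$$

*Proof.* We define a path $\theta(s)$, $0\le s\le\tau$. Initially $\theta=0$, no vertex is frozen, and no edge is marked. An edge is *active* while neither of its ends is frozen. The rules are as follows.

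1. If $e$ is active, then $\dot\theta_e=a_e$. Otherwise $\dot\theta_e=0$.
2. An unmarked active edge is marked as soon as $x_e(s)=w_e/2$. Let $D$ be the set of edges marked in this way.
3. If the marked edges at an unfrozen vertex have total $w$-weight more than $2/3$, the vertex is frozen and its remaining edges are marked. This rule is applied to one vertex at a time, instantly, for as long as possible.

Marking and freezing are permanent. So there are finitely many events, and $\theta$ is linear between them. Also $|\theta_e|\le\tau\le1/3$. Every edge with $x_e<w_e/2$ is marked, so unfrozen vertices are always sound.

*The speed of the marginals.* Let $E_s$ be the set of active edges at time $s$, and put $U(s)=\sum_{e\in E_s}a_e^2y_e(s)$. Between events,

$$\dot x_e=\sum_{e'\in E_s}\mathrm{Cov}_{\mu_{\theta(s)}}(X_e,X_{e'})\,a_{e'} .$$

Consider the matrix with entries $\mathrm{Cov}(X_e,X_{e'})/\sqrt{y_ey_{e'}}$, indexed by $E_s$. It is positive semidefinite, and by Lemma 7 its norm is at most $K$. Applying it to the vector $(a_e\sqrt{y_e})_{e\in E_s}$, and then using the Cauchy–Schwarz inequality, we get

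$$\sum_{e\in E_s}\frac{\dot x_e^2}{y_e}\le K^2U(s),\qquad\sum_{e\in E_s}|a_e\dot x_e|\le KU(s). \tag{7}$$

Between events, $U$ is Lipschitz and $\dot U\le\sum_{e\in E_s}a_e^2|\dot x_e|\le KU$ almost everywhere. At an event, $U$ can only decrease. Since $U(0)=V$, it follows that $U(s)\le\exp(K\tau)V\le3V$.

*The number of frozen vertices.* Let $e\in D$. Consider the last time before its marking at which $x_e=w_e$, and let $J_e$ be the interval from that time to the marking. During $J_e$ the edge is active, $y_e=w_e$, and $x_e$ falls by $w_e/2$. The Cauchy–Schwarz inequality gives $w_e\le4\tau\int_{J_e}\dot x_e^2/y_e\,ds$. Summing over $D$ and using (7),

$$w(D)\le12K^2\tau^2V .$$

Let $n$ be the final number of frozen vertices. For each of them, take the weight of its edges that were marked before it froze. The sum of these weights is at least $2n/3$. An edge of $D$ is counted at most twice in this sum. Any other edge in the sum is counted once, and was first marked when its other end froze. Each freezing newly marks a weight of less than $1/3$. Hence $2n/3\le2w(D)+n/3$, and

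$$n\le6w(D)\le72K^2\tau^2V. \tag{8}$$

*The moment generating function.* Put $\Psi(\theta)=\log\mathbb E_\mu\exp(\theta\cdot(X-w))$. Its gradient is $x-w$. Since $E_s\subseteq E_r$ for $r\le s$, inequality (7) gives

$$\frac{d}{ds}\Psi(\theta(s))=\sum_{e\in E_s}a_e\big(x_e(s)-w_e\big)\le\int_0^s\sum_{e\in E_r}|a_e\dot x_e(r)|\,dr\le3KVs .$$

Thus $\Psi(\theta(\tau))\le\frac32K\tau^2V$.

The vector $\tau a-\theta(\tau)$ has entries in $[-\tau,\tau]$ and is supported on edges with a frozen end. Both $X$ and $w$ have total weight at most $n$ on those edges. So $(\tau a-\theta(\tau))\cdot(X-w)\le2\tau n$ for every matching. By (8) and $K\tau\le1$,

$$\Psi(\tau a)\le\Psi(\theta(\tau))+2\tau n\le\tfrac32K\tau^2V+144K\tau^2V .$$

□

We can now prove the main result. We have not tried to optimize the constant.

**THEOREM 9.** *Let $w$ be a fractional matching of a simple bipartite graph, with $w_e\le\delta$ for all edges and $f_v\ge\gamma>0$ for all vertices. Then its maximum entropy rounding satisfies (1) for every nonzero $a\in[-1,1]^E$ and every $t>0$, with $c=5\cdot10^{-7}$.*

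*Proof.* Take $\tau=\min\{t/V,1\}/(300K)$, so that $150K\tau V\le t/2$. By Lemma 8 and Markov's inequality,

$$\Pr[a\cdot(X-w)\ge t]\le\exp(-\tau t/2)=\exp\Big(-\frac{\min\{t^2/V,t\}}{600K}\Big).$$

The same holds for $-a$, and $600K\le2\cdot10^6(1+\delta/\gamma)$. □

Uniform weights $1/(d+1)$ on a $d$-regular graph have $\delta=\gamma=1/(d+1)$. This gives the following special case.

**COROLLARY 10.** *Every simple $d$-regular bipartite graph has a random matching $M$ that contains each edge with probability exactly $1/(d+1)$ and has the following property. For every edge set $S$ and every $0<\epsilon\le1$, with $m=|S|/(d+1)$,*

$$\Pr\big[\,\big||M\cap S|-m\big|\ge\epsilon m\big]\le2\exp(-c\,\epsilon^2m/2).$$

## 5. Further Discussion.

### 5.1. Extension.

For the variance, Lemma 6 gives a more general statement with small constants. The function need not be linear, and each weight is compared only with the slack of its own person. The goods may have arbitrarily small positive slack.

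**THEOREM 11.** *Let $w$ be a fractional matching of a simple bipartite graph with all slacks positive. Suppose that $w_{ij}\le\beta f_i$ for every person $i$ and every $j\in\Gamma(i)$. Then, under the maximum entropy rounding, every $a$-Lipschitz function satisfies*

$$\mathrm{Var}\,F\le6(1+2\beta)\sum_ea_e^2w_e .$$

*Proof.* In Lemma 6, let $\pi_i$ give mass $f_i$ to $0_i$ and mass $w_{il}$ to each $l\in\Gamma(i)$. We bound the three terms of (6).

We have $\|\pi_i\|^2\le f_i(f_i+\beta)$, and Lemma 1(a) gives $\lambda_{ik}p_kf_i\le w_{ik}$. So the first term is at most $3(f_i+\beta)w_{ik}$. The second term equals $3(1-f_i)w_{ik}$.

For the third term, Lemma 1(b) gives $\lambda_{i'l}p_{i'kl}\le p_{i'k}w_{i'l}/f_{i'}\le\beta p_{i'k}$. By Lemma 2,

$$\sum_{i'}\lambda_{i'l}^2p_{i'kl}\le\beta\,\mathbb E[I_k\Lambda_{il}]\le\frac{3\beta p_{ik}}{p_{il}} .$$

Hence the third term is at most $3\beta w_{ik}$. Altogether, $C_{ik}\le3(1+2\beta)w_{ik}$. □

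### 5.2. Sampling.

Our theorems concern the exact maximum entropy distribution. For $(\delta,\gamma)$-bounded $w$, Lemma 1(a) shows that its activities satisfy $w_e\le\lambda_e\le w_e/\gamma^2$. They can be approximated by the method of Singh and Vishnoi [18], using the counting and sampling algorithms of Jerrum and Sinclair [13]. These known results give a sample within total variation distance $\epsilon$, in time polynomial in the input size, $1/\gamma$, $1/\min_ew_e$, and $1/\epsilon$. For such a sample, the marginals and the bound (1) hold up to an additive $\epsilon$.

### 5.3. Open Directions.

The most natural question is whether (1) holds for simple non-bipartite graphs, when $w/(1-\gamma)$ lies in the matching polytope. Both Lemma 1 and Lemma 4 use the bipartition. We also do not know whether the tail bound holds in the generality of Theorem 11, that is, for Lipschitz functions or with a slack condition on one side only.

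## Appendix A. An Instance on Which Every Rounding Loses the Factor $\delta/\gamma$.

The instance is a ring of dense blocks. Consecutive blocks are joined by about half a unit of weight, while a perfect matching must use the same integer number of edges at every junction.

**THEOREM 12.** *Let $0<16\gamma\le\delta\le1$. There are a simple regular bipartite graph, a uniform $(\delta,\gamma)$-bounded fractional matching $w$, and an edge set $S$ of weight $m\ge\delta/(26\gamma)$ such that every rounding $M$ of $w$ satisfies*

$$\Pr[M\cap S=\emptyset]\ge1/4 .$$

*Proof.* Let $d=2\lceil1/(2\delta)\rceil$, so that $1/\delta\le d\le2/\delta$. Let $q=\lfloor1/(4\gamma d)\rfloor$. Since $1/(4\gamma d)\ge\delta/(8\gamma)\ge2$, we have $q\ge2$ and $q\ge\delta/(12\gamma)$.

Arrange $q$ copies of $K_{d,d}$ in a ring. In each copy, and for each $r\le d/2$, delete the edge between the $r$th person and the $r$th good. Join that person instead to the $r$th good of the next copy. Let $S$ be the set of new edges.

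The graph is $d$-regular. Give every edge weight $(1-\gamma)/d\le\delta$. Then every slack equals $\gamma$, and $m=q(1-\gamma)/2\ge\delta/(26\gamma)$.

In any rounding, the expected number of free persons is $\gamma dq\le1/4$. So $M$ is perfect with probability at least $3/4$. In that case, every copy has equally many persons and goods matched outside it. All junctions then carry the same number of edges, and $|M\cap S|$ is a multiple of $q$. By Markov's inequality, $\Pr[|M\cap S|\ge q]\le1/2$. Hence $|M\cap S|=0$ with probability at least $1/4$. □

Let $a$ be the indicator of $S$, and take $t=V=m$. A tail bound of the form $2\exp(-\min\{t^2/V,t\}/\kappa)$ then requires $\kappa\ge m/\ln8\ge\delta/(55\gamma)$. Likewise,

$$\mathrm{Var}\,|M\cap S|\ge\frac{m^2}{4}\ge\frac{\delta}{104\gamma}\,V .$$

When $\delta<16\gamma$ and $\gamma<1$, the factor $1+\delta/\gamma$ is at most $17$. A constant factor is necessary here too, since every rounding misses a set of disjoint edges of total weight $1/2$ with probability at least $1/2$. Thus the factors in Theorems 9 and 11 are optimal among all roundings, up to absolute constants.
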